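# BEYOND RANDOM SEEDS: THE WIDTH OF GNN⁺ NETWORKS FOR SHORTEST PATHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The GNN⁺ architecture approximates all pairs shortest paths by running $k$ breadth first searches in parallel and taking $\ell_\infty$ distances between the resulting node embeddings. For approximation factor $2c-1$ with $c$ fixed, the best known width is $k=O(n^{1/c}\log n)$, a bound that goes back to Matoušek's embedding theorem of 1996. We reduce the width to $O(n^{1/c}(\log n)^{1-1/c})$, with the same approximation factor, for every $n$-point metric. We then show that at $c=2$ the remaining power of the logarithm is necessary: any fixed factor below $5$ requires width $\Omega(\sqrt{n\log n}/\log\log n)$, whatever the depth and the number of parameters. For distortions in $[3,5)$, the worst-case dimension of an $\ell_\infty$ embedding is therefore $\sqrt{n\log n}$ up to a $\log\log n$ factor. The previous bounds were $\Omega(\sqrt n)$ and $O(\sqrt n\log n)$.

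## 1 INTRODUCTION

Message passing networks need large depth or large node states to solve basic graph problems (Loukas, 2020). In response, Awasthi et al. (2022) introduced GNN⁺ networks, in which parallel copies of one small GNN feed into shared pooling modules. Their main result concerns all pairs shortest paths in an unweighted graph with $n$ nodes, maximum degree $d$ and diameter $D$. For a fixed graph and a constant $c$, their Theorem 8 gives a $(2c-1)$-approximation with depth $O(D\log d+\log n)$, $\tilde O(n^{2/c})$ parameters, and $\Theta(n^{1/c}\log n)$ parallel copies.

The number of copies is the dimension of the node embedding, and it multiplies the cost of every stage of the network. It is also a classical quantity in metric geometry, where a factor of $\log n$ has separated the upper and lower bounds since Matoušek (1996). This leads to the question we study: *how much of the logarithmic factor is necessary?*

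**Model.** A network of *width* $k$ with *max-difference readout* computes a vector $x_v\in\mathbb R^k$ for each node and outputs a fixed multiple $\tilde d(u,v)$ of $\|x_u-x_v\|_\infty$. It is *$\alpha$-approximate* if $d_G\le\tilde d\le\alpha d_G$ on all pairs. Equivalently, $v\mapsto x_v$ embeds the graph into $\ell_\infty^k$ with distortion at most $\alpha$. In the GNN⁺ construction, coordinate $i$ is the distance to a *seed set* $S_i$, computed by a breadth first search (BFS) module.

**Overview of Results.** Our first result lowers the width for every fixed $c$.

**Theorem 1** (Informal Theorem). *For every integer $c\ge2$ and every connected unweighted graph, there is a $(2c-1)$-approximate GNN⁺ network of width $O(c\,n^{1/c}(\log n)^{1-1/c})$ and depth $O(D\log d+\log n)$, with $O(1)$ distinct parameters. The same bounds on dimension and distortion hold for embedding any $n$-point metric into $\ell_\infty$.*

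The substance here is the width. The parameter count only requires sharing weights inside the readout. The saving in width comes from choosing the seeds in stages. Our seeds thus depend on the graph, whereas those of Awasthi et al. are drawn obliviously. They can be found in randomized polynomial time.

One might expect a better choice of seeds to remove the logarithm entirely. Our second result rules this out, even for embeddings that are not built from seed sets.

**Theorem 2** (Informal Theorem). *For every fixed $\alpha<5$, there are unweighted $n$-node graphs on which every $\alpha$-approximate network with max-difference readout has width $\Omega(\sqrt{n\log n}/\log\log n)$.*

| Dimension of $\ell_\infty$ embeddings | Matoušek (1996) | This paper |
|---|---|---|
| Upper bound, distortion $2c-1$ | $O(c\,n^{1/c}\log n)$ | $O(c\,n^{1/c}(\log n)^{1-1/c})$ |
| Upper bound, distortion $3$ | $O(\sqrt n\log n)$ | $O(\sqrt{n\log n})$ |
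| Lower bound, distortion below $5$ | $\Omega(\sqrt n)$ | $\Omega(\sqrt{n\log n}/\log\log n)$ |

We do not close the $\log\log n$ gap, and we do not determine the power of the logarithm for $c\ge3$.

## 2 RELATED WORK

Distances to random sets were used as coordinates by Bourgain (1985). Matoušek (1996) obtained distortion $2c-1$ in dimension $O(c\,n^{1/c}\log n)$, and proved lower bounds by counting subgraphs of graphs with large girth. His embedding underlies the sketches of Das Sarma et al. (2010), and through them the GNN⁺ construction. Abraham et al. (2011) reached dimension $O(n^{1/c}\log n)$ at distortion $O(c)$. To our knowledge, Matoušek's upper bound has remained the best one at distortion $2c-1$ for fixed $c$. It is the benchmark in Filtser et al. (2019) and in Le et al. (2026), who obtain better bounds on random graphs.

The distance labels of Thorup & Zwick (2005) have $O(n^{1/c}\log^{1-1/c}n)$ words, the same expression as in Theorem 1. They are decoded by searching for common landmarks, and do not give an embedding into a normed space. Our upper bound uses Matoušek's ball growing argument, but treats its last level by serving most points and recursing on the rest. Such recursions are familiar from Thorup & Zwick (2001) and Mendel & Naor (2007).

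The logarithm in our lower bound is a coupon collector effect, as in the bound of Erdős et al. (1991) on the dimension of random posets. Our instances must avoid short cycles, and the argument for random posets does not apply to them. We instead take a random vertex subset of an algebraic graph, a device used in Ramsey theory (Mubayi & Verstraëte, 2024). The analysis draws on dense models (Reingold et al., 2008; Conlon & Gowers, 2016) and on the short fingerprints of the container method (Balogh et al., 2015; Saxton & Thomason, 2015). We reuse one sample over many rounds by rounding to a shifted grid, an idea found in Saks & Zhou (1999) and Impagliazzo et al. (2022).

## 3 SHORTEST PATHS WITH SMALLER WIDTH

In this section we prove Theorem 1, starting with the embedding.

**Theorem 3.** *Let $c\ge2$ be an integer and $(V,\operatorname{dist})$ a metric space with $n\ge2$ points. There are $k=O(c\,n^{1/c}(\log n)^{1-1/c})$ nonempty sets $S_1,\dots,S_k\subseteq V$ such that for all $u,v$,*
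$$\frac{\operatorname{dist}(u,v)}{2c-1}\le\max_i|\operatorname{dist}(u,S_i)-\operatorname{dist}(v,S_i)|\le\operatorname{dist}(u,v).$$
*The implied constant is absolute, and the sets can be found in expected polynomial time.*

The right inequality holds for any sets. Say that $S$ *separates* $u,v$ if $|\operatorname{dist}(u,S)-\operatorname{dist}(v,S)|\ge\operatorname{dist}(u,v)/(2c-1)$. The following lemma describes one stage of the construction.

**Lemma 1.** *For every $P\subseteq V$ of size $p\ge2$, there are $O(c\,p^{1/c}(\ln p)^{1-1/c})$ sets and a subset $P'\subseteq P$ of size at most $2^{-c}p$ such that every pair $u\in P\setminus P'$, $v\in P\setminus\{u\}$ is separated by one of the sets.*

*Proof.* Put $\rho=2(p/\ln p)^{1/c}\ge2$. We draw two kinds of sets.

1. Take $\lceil 2cp/\rho^{c-1}\rceil$ independent uniform points of $P$, called landmarks, each as a singleton.
2. For each $t=0,\dots,c-2$, take $\lceil32\rho\ln p\rceil$ independent sets, each containing every point of $P$ independently with probability $\rho^{-t-1}$. Discard empty sets.

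The number of sets is as claimed. All balls below are closed balls in $P$. Let $P'$ consist of those $u$ for which the smallest ball around $u$ with at least $\rho^{c-1}$ points exists and contains no landmark. Then $\Pr[u\in P']\le e^{-2c}$, so $|P'|\le2^{-c}p$ with probability at least $3/4$.

Fix distinct $u,v\in P$ and put $\Delta=\operatorname{dist}(u,v)/(2c-1)$. For $0\le t\le c-1$, let $B_t$ be the ball of radius $t\Delta$, centered at $u$ if $c-1-t$ is even and at $v$ otherwise.

Suppose $|B_{c-1}|\ge\rho^{c-1}$. If $u\notin P'$, some landmark $z$ lies within $(c-1)\Delta$ of $u$. Then $\operatorname{dist}(v,z)\ge c\Delta$, so $\{z\}$ separates the pair.

Otherwise, since $|B_0|=1$, some $t\le c-2$ has $|B_t|\ge\rho^t$ and $|B_{t+1}|<\rho^{t+1}$. These two balls are disjoint. A set drawn at level $t$ meets $B_t$ with probability at least $1/(2\rho)$, and independently misses $B_{t+1}$ with probability at least $1/4$. If both happen, it separates the pair. All sets of that level fail with probability at most $p^{-4}$. By a union bound over pairs, the whole stage succeeds with probability at least $1/2$. ∎

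*Proof of Theorem 3.* Apply Lemma 1 to $V$, then to $P'$, and so on until at most one point remains. Each pair is separated at the first stage that removes one of its points. Stage $j\ge0$ has $p^{1/c}\le2^{-j}n^{1/c}$, so the numbers of sets are bounded by a geometric series. Success of a stage can be checked in polynomial time, and a failed stage is repeated. ∎

**Corollary 1.** *For every connected unweighted graph there is a one-block GNN⁺ network that is $(2c-1)$-approximate, has the width $k$ of Theorem 3, depth $O(D\log d+\log n)$, size $O(k(n^2+nDd))$, and $O(1)$ distinct parameters.*

*Proof.* Module $i$ starts with $x_v=0$ on $S_i$ and $x_v=n$ elsewhere. It performs $D$ rounds of
$$x_v\leftarrow\min\Big(x_v,\ 1+\min_{u\in N(v)}x_u\Big),$$
after which $x_v=d_G(v,S_i)$. Each pair then outputs $2c-1$ times its largest absolute coordinate difference. Every minimum or maximum is a balanced binary tree of copies of $\min(a,b)=a-\mathrm{ReLU}(a-b)$ or $\max(a,b)=b+\mathrm{ReLU}(a-b)$, with shared weights. We may assume $k\le n$, since the $n$ singletons separate all pairs. The bounds follow. ∎

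## 4 A LOWER BOUND ON THE WIDTH

The formal version of Theorem 2 is as follows.

**Theorem 4.** *For all large $n$ there is a connected unweighted $n$-node graph of diameter at most $6$ such that, for $1\le\alpha<5$, every embedding into $\ell_\infty^k$ with distortion at most $\alpha$ has*
$$k=\Omega\!\left((5-\alpha)\frac{\sqrt{n\log n}}{\log\log n}\right).$$

**The Hard Instance.** Let $q$ be a large prime and $H$ the point–line incidence graph of the projective plane of order $q$. Its vertex set $Z$ has two sides of size $q^2+q+1$. It is $(q+1)$-regular, and any two vertices on the same side have exactly one common neighbor. We fix
$$L=\ln q,\quad \gamma=10^{-3},\quad r=2\lceil\ln L\rceil,\quad J=\frac{\gamma L}{\ln L},\quad \delta=\frac{240r}{J},$$
$$K=L^3,\quad\theta=L^{-7},\quad\kappa=q^2/L^5.$$
Thus $\delta=\Theta((\ln L)^2/L)$ and $\delta\ge1/L$. Below, $\varepsilon>0$ is a small absolute constant and $q$ is large in terms of $\varepsilon$. Implied constants do not depend on $\varepsilon$. We write $f(A)=\sum_{z\in A}f(z)$.

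**Lemma 2.** *The edges of $H$ can be partitioned into $E$ and $F$, with $|F|\ge q^3/3$, so that the following hold for an absolute constant $C$.*

*(a) The biadjacency matrices of $E$ and $F$ are within $C\sqrt q$, in operator norm, of the matrix with all entries $1/(2q)$.*

*(b) If $S,T$ lie on opposite sides and no $E$-edge joins them, then at most $5L(|S|+|T|)$ edges of $F$ join them.*

Fix this partition. A pair $(S,T)$ as in (b) is a *rectangle*, and it *covers* the $F$-edges between $S$ and $T$. We write $N_E,N_F$ for neighborhoods and $E[X],F[X]$ for the edges inside $X$.

**Theorem 5.** *There is a set $X\subseteq Z$ with $|X|\le3\delta q^2$ such that $F[X]$ cannot be covered by $\varepsilon q$ or fewer rectangles contained in $X$.*

*Proof of Theorem 4.* By Bertrand's postulate, choose a prime $q=\Theta(\sqrt{n\ln n}/\ln\ln n)$ with $9\delta q^2+1\le n$. Start from the graph $(X,E[X])$. Add a hub, join it to each vertex of $X$ by a separate path of length $3$, and attach leaves to the hub until there are $n$ nodes. Since $H$ has girth $6$, the ends of any edge of $F[X]$ are at distance at least $5$ in this graph.

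Scale the embedding so that each coordinate $f$ is $1$-Lipschitz, and translate it so that $f$ takes values in $[-3,3]$. Put $\beta=5/\alpha-1$. The ends of each edge of $F[X]$ differ by at least $1+\beta$ in some coordinate $f$. So for some multiple $a$ of $\beta/2$, one end lies in $\{f\le a\}$ and the other in $\{f>a+1\}$. No edge of $E[X]$ joins these two sets. Intersecting them with $X$ and splitting by sides gives two rectangles. Hence $O(k/\beta)$ rectangles cover $F[X]$, and $k=\Omega(\beta\varepsilon q)$. ∎

**Approach to Theorem 5.** We take $X$ at random with density $\delta$. There are too many possible covers for a union bound, so we replace the smaller side of each rectangle by a fractional *model* with a short description. Such a model cannot concentrate on $X$, and this forces it to predict that many edges are uncovered. Under a true cover the prediction is wrong, and its gradient gives a better model. We show that this can be repeated, with short descriptions throughout, more often than an energy bound permits.

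We first put a cover in normal form.

**Lemma 3.** *Suppose $F[X]$ is covered by at most $\varepsilon q$ rectangles contained in $X$. Then there are*

- *a set $X'\subseteq X$ with $|X\setminus X'|\le3q^2/L^2$,*
- *sets $S_1,\dots,S_m\subseteq X'$ with $m\le\varepsilon q$, each contained in one side $Z_i$ of $H$, and*
- *a set $W\subseteq Z$ from a fixed family of size $q^{O(1)}$,*

*with the following properties. Here $s_i=|S_i|$ and $I(u)=\{i:u\in S_i\}$.*

*(N1) $q/K\le s_i\le q^{1+\gamma}$ for all $i$, and $\sum_{i\in I(u)}1/s_i\le K/q$ for all $u$. In particular $|I(u)|\le Kq^\gamma$.*

*(N2) Every vertex of $X'$ has at most $q^{0.6}$ $H$-neighbors in each $S_i$.*

*(N3) $s_i/3\le|S_i\cap W|\le2s_i/3$ for all $i$.*

*(N4) All but $O(Lq^{3-\gamma})$ edges of $F[X']$ can be written as $uv$ so that $S_i\cap N_E(v)=\emptyset$ for some $i\in I(u)$.*

**Models.** We call the indices $i$ *colors*. The *header* consists of $m$, $W$, and the data $Z_i,s_i,|S_i\cap W|$ for each color. A *model* is a tuple $g=(g_i)$ of functions $g_i:Z\to[0,1]$, with $g_i$ supported on $Z_i$, such that
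$$g_i(W)=|S_i\cap W|,\qquad g_i(Z)=s_i,\qquad\sum_i\frac{g_i(z)}{s_i}\le\frac Kq\quad\text{for all }z.$$
The models form a polytope $\mathcal P$ determined by the header. It contains $h^*=(\mathbf 1_{S_i})_i$. We use the inner product and norm
$$\langle g,h\rangle=\sum_i\frac1{s_i}\sum_zg_i(z)h_i(z),\qquad\|g\|^2=\langle g,g\rangle.$$
The symbols $g\cdot h$ and $\|\cdot\|_2$ denote the unweighted versions.

In Appendix B we associate with each model $g$ a polynomial $\Phi^g$ on $\mathcal P$ and two functions $w_1^g,w_2^g:Z\to[0,1]$. The two functions depend only on the header and $g$. We need the following conditions on $X$ and on a function $w$.

**(X1)** $|X|\le3\delta q^2$, every vertex has at most $2\delta q$ $H$-neighbors in $X$, and $|F[X]|\ge\delta^2q^3/4$.

**(X2)** $w(X)\le2\delta\,w(Z)+2\kappa$.

Three lemmas drive the argument.

**Lemma 4** (Gap). *Suppose (X1) holds, the model $g$ satisfies $\|g\|^2\le\langle g,h^*\rangle$, and (X2) holds for $w_1^g$ and $w_2^g$. Then $\Phi^g(g)-\Phi^g(h^*)\ge q^{3-\gamma}$.*

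**Lemma 5** (Rounded gradient). *Let $\eta=\lceil q^{1-3\gamma}\rceil$. For every model $g$, the integer array $Q^g=(Q^g_i(z))$ constructed in Appendix C satisfies*
$$\|\eta Q^g\|_2^2\le25q^{4+11\gamma},\qquad \eta Q^g\cdot(g-h^*)\ge\Phi^g(g)-\Phi^g(h^*)-O(q^{3-2\gamma}).$$

Put $\mathcal P_0=\mathcal P$. Let $g^j$ be the unique point of minimum norm $\|\cdot\|$ in $\mathcal P_j$, and let
$$\mathcal P_{j+1}=\{h\in\mathcal P_j:\ Q^{g^j}\cdot h=Q^{g^j}\cdot h^*\}.$$
Every $\mathcal P_j$ contains $h^*$.

**Lemma 6** (Short descriptions). *There is a partial map from bit strings to pairs (header, model), depending only on $q,E,F$, with the following property. For every $X$, every normal form as in Lemma 3, and every $j\le\lceil q^{16\gamma}\rceil$, the pair (header, $g^j$) is the image of a string of length at most $\kappa$.*

*Proof of Theorem 5.* Let $\mathcal W$ consist of the functions $w_1^g,w_2^g$ over all images of strings of length at most $\kappa$. This family is defined without reference to $X$, and $|\mathcal W|\le e^\kappa$.

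Include each vertex in $X$ independently with probability $\delta$. Then (X1) holds with probability $1-o(1)$, by Chernoff bounds and the estimate $\operatorname{Var}|F[X]|=O(q^4)$. For $w:Z\to[0,1]$ we have $\mathbb E e^{w(X)}\le e^{2\delta w(Z)}$, so (X2) fails with probability at most $e^{-2\kappa}$. Fix $X$ satisfying (X1), and (X2) for all $w\in\mathcal W$.

Suppose a cover exists, and form the sequence $g^j$. Minimality of $g^j$ over a convex set gives
$$\langle g^j,h-g^j\rangle\ge0\quad\text{for all }h\in\mathcal P_j.\tag{1}$$
By (1) with $h=h^*$ and Lemma 6, Lemma 4 applies to every $g^j$ with $j\le\lceil q^{16\gamma}\rceil$. Lemma 5 then yields
$$\eta Q^{g^j}\cdot(g^j-g^{j+1})=\eta Q^{g^j}\cdot(g^j-h^*)\ge q^{3-\gamma}/2.$$
By Cauchy–Schwarz, $\|g^j-g^{j+1}\|_2^2\ge q^{2-13\gamma}/100$. Since $s_i\le q^{1+\gamma}$, this gives $\|g^j-g^{j+1}\|^2\ge q^{1-15\gamma}$. Applying (1) with $h=g^{j+1}$, we get
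$$\|g^{j+1}\|^2\ge\|g^j\|^2+q^{1-15\gamma}.$$
After $\lceil q^{16\gamma}\rceil$ steps the squared norm exceeds $q$. But it is always at most $\|h^*\|^2=m\le q$, a contradiction. ∎

## A THE PARTITION AND THE NORMAL FORM

We use the following bound of Bandeira & van Handel (2016, Theorem 3.1 and Corollary 3.2). If an $N\times N$ zero–one matrix has at most $\Delta$ ones in each row and column, then giving its entries independent uniform signs yields expected operator norm $O(\sqrt\Delta+\sqrt{\log N})$.

*Proof of Lemma 2.* Assign each edge to $E$ or $F$ by a fair coin. Then $|F|\ge q^3/3$ with probability $1-o(1)$.

Let $A$ be the biadjacency matrix of $H$ and $\mathbb J$ the all-ones matrix. From $AA^\top=q\,\mathrm{Id}+\mathbb J$ and regularity, $A-\mathbb J/q$ has norm at most $\sqrt q$. The matrices of $E$ and $F$ are $(A\pm A')/2$, where $A'$ is a random signing of $A$. So (a) holds with probability at least $1/2$ for a suitable $C$.

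There are at most $|Z|^j$ pairs of a point set and a line set with total size $j$. Each violates (b) with probability at most $2^{-5Lj}$. The sum over $j\ge1$ is $o(1)$. ∎

*Proof of Lemma 3.* Write the rectangles as $(S_i,T_i)$ with $|S_i|\le|T_i|$. Lemma 2(a) gives $|S_i||T_i|\le4C^2q^3$. If $|S_i|>q^{1+\gamma}$, then $|T_i|=O(q^{2-\gamma})$, and by Lemma 2(b) the rectangle covers $O(Lq^{2-\gamma})$ edges. Discard these rectangles. Their edges are the exceptions in (N4).

Next we delete vertices, each time from $X$ and from every $S_i$. This preserves (N4). First delete all vertices with more than $q^{0.6}$ neighbors in some $S_i$. A pair in $S_i$ has only one common neighbor, so there are $O(q^{1.8+2\gamma})$ such vertices. This gives (N2).

Then repeatedly delete a vertex $u$ whose current load $\sum_{i:u\in S_i}1/|S_i|$ exceeds $K/q$. Each set contributes at most a harmonic sum to the loads at the times of deletion. These loads therefore total at most $2qL$, and at most $2q^2L/K=2q^2/L^2$ vertices are deleted. Dropping empty sets gives (N1).

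Finally, choose $W$ from a standard family of size $q^{O(1)}$ whose membership bits are unbiased and $4$-wise independent. By the fourth moment, (N3) fails for color $i$ with probability $O(s_i^{-2})=O(K^2/q^2)$. So some $W$ works for all colors. ∎

## B THE POTENTIAL

Fix a normal form and a model $g$. We omit the superscript $g$. Put $t_i=s_i/q$ and $\theta_i=\theta/t_i\le L^{-4}$. Color $i$ is *small* if $t_i\le240r$, and *large* otherwise. Put $W_i=Z_i\cap W$ for small colors and $W_i=Z_i\setminus W$ for large colors.

### B.1 GOOD EDGES

Let $a_i=\delta+6\|g_i\|_2^2/s_i$, and let $\bar g_i$ be $g_i$ restricted to $\{z\in W_i:g_i(z)\le a_i\}$. The values of $g_i$ above $a_i$ sum to at most $s_i/6$, so (N3) gives $\bar g_i(Z)\ge s_i/6$. Define
$$P_i=\{v\in Z\setminus Z_i:\ \bar g_i(N_E(v))<t_i/24\},\qquad b(v)=\sum_{i:\,v\in P_i}g_i(N_F(v)).$$
Since $\bar g_i(Z)/(2q)\ge t_i/12$, Lemma 2(a) gives $|P_i|(t_i/24)^2\le C^2qa_is_i$. Thus $|P_i|=O(q^2a_i/t_i)$. Applying Lemma 2(a) to $F$, with $\|g_i\|_2^2\le a_is_i$, we get
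$$b(Z)\le\sum_i\Big(\frac{s_i|P_i|}{2q}+C\sqrt{qa_is_i|P_i|}\Big)=O\Big(q^2\sum_ia_i\Big).\tag{2}$$

The two functions used in Section 4 are
$$w_1(z)=\frac qK\sum_i\frac{g_i(z)}{s_i},\qquad w_2(z)=\min\Big(1,\frac{b(z)}{\delta q}\Big).$$
Let
$$U=\Big\{u\in X':\ b(u)\le\delta q,\ \ \sum_{i\in I(u)}\frac{a_i}{t_i}\le\frac1{100}\Big\}.$$
An edge $uv\in F[U]$ is *good* if $v\notin P_i$ for all $i\in I(u)$, and $u\notin P_i$ for all $i\in I(v)$.

### B.2 A TEST FOR ONE EDGE

For an array $h$ with $0\le\theta_ih_i(z)\le1$, let $\mathbb E_h$ denote expectation over independent bits $\xi_i(z)$ with means $\theta_ih_i(z)$. Fix a good edge $e=uv$. We build a bounded function of the bits whose expectation is at least $1/2$ under $g$, but at most $0$ under $h^*$ if $e$ is as in (N4). The following definitions are made for both orientations of $e$.

**Small colors.** Let $I_0$ be the set of small colors in $I(u)$, and let $\nu=|I_0|$. Each has $a_i/t_i\ge1/J$, so $\nu\le J/100$. For a uniformly random map $\pi:N_E(v)\cap W\to I_0$, put
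$$\chi_{uv}(\xi)=\Pr_\pi\big[\text{for every }i\in I_0\text{ there is }z\text{ with }\pi(z)=i\text{ and }\xi_i(z)=1\big].$$
If $\nu=0$, put $\chi_{uv}=1$. We claim that
$$p_{uv}:=\mathbb E_g\chi_{uv}\ge q^{-\gamma/10}.\tag{3}$$

Assume $\nu\ge1$ and order $I_0$ by nonincreasing $a_i/t_i$. The color in position $j$ has $a_i\le t_i/(100j)$. Let the colors take turns cyclically in this order. On its turn, color $i$ claims an unclaimed vertex of $N_E(v)\cap W$ with the largest value of $\bar g_i$.

Before its first turn, color $i$ loses $\bar g_i$-mass at most $t_i/100$. From then on, each vertex it claims is worth at least as much to it as each of the next $\nu-1$ vertices claimed. Since $v\notin P_i$, we obtain disjoint sets $V_i$ with
$$g_i(V_i)\ge(t_i/24-t_i/100)/\nu\ge t_i/J.$$
The events "some $z\in V_i$ has $\pi(z)=i$ and $\xi_i(z)=1$" are independent. Each has probability at least $1-e^{-\theta/J^2}\ge L^{-10}$. Hence $p_{uv}\ge L^{-J/10}=q^{-\gamma/10}$, proving (3).

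**Large colors.** For a large $i\in I(u)$, put $y=g_i(N_E(v)\setminus W)$. Then $y\ge t_i/24\ge10r$. Expand
$$(1-x/y)^r=\sum_{j=0}^rc_j\binom xj.$$
The coefficient $c_j$ is a $j$th finite difference, so it equals the $j$th derivative at a point of $[0,j]$. Thus $|c_j|\le(r/y)^j$. Put $\psi(j)=c_j((1-\theta_i)/\theta_i)^j$ for $j\le r$, and $\psi(j)=0$ for $j>r$. Then $|\psi|\le(24r/\theta)^r=q^{o(1)}$, and for every integer $x\ge0$,
$$\mathbb E\,\psi(\mathrm{Bin}(x,\theta_i))=(1-\theta_i)^x(1-x/y)^r.\tag{4}$$
Define
$$\psi_{uv,i}(\xi)=\psi\Big(\sum_{z\in N_E(v)\setminus W}\xi_i(z)\Big).$$
As $r$ is even, (4) shows that $\mathbb E_{h^*}\psi_{uv,i}\ge0$. The expectation equals $1$ if $S_i\cap N_E(v)=\emptyset$.

Under $g$, the argument of $\psi$ has law $\mathrm{Bin}(Y,\theta_i)$, where $Y$ is a sum of independent Bernoulli variables and $\mathbb EY=y$. For $\lambda=\sqrt{r/y}\le1$ we have $\mathbb Ee^{\pm\lambda(Y-y)}\le e^{\lambda^2y}$. Together with $|x|^r\le(r/(e\lambda))^re^{\lambda|x|}$, this gives $\mathbb E(Y-y)^r\le2(ry)^{r/2}$. By (4),
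$$0\le\mathbb E_g\psi_{uv,i}\le2(r/y)^{r/2}\le\frac{2r}{y}\,10^{1-r/2}\le\frac{480r}{L^2t_i}.$$
Since $u\in U$, we have $\sum_{i\in I(u)}1/t_i\le1/(100\delta)\le L$. Therefore
$$\sum_{i\in I(u)\text{ large}}\mathbb E_g\psi_{uv,i}=o(1).\tag{5}$$

**The test.** Define
$$\varphi_e=\frac{\chi_{uv}\chi_{vu}}{p_{uv}p_{vu}}\Big(1-\sum_{i\in I(u)\text{ large}}\psi_{uv,i}-\sum_{i\in I(v)\text{ large}}\psi_{vu,i}\Big),\qquad\Phi_e(h)=\mathbb E_h\varphi_e.$$
The factors $\chi_{uv}$, $\chi_{vu}$ and the bracket read disjoint sets of bits. So (3)–(5) and (N1) give
$$|\varphi_e|\le q^{2\gamma},\qquad\Phi_e(g)\ge\tfrac12,\qquad\Phi_e(h^*)\le q^{\gamma/5}.\tag{6}$$
Moreover,
$$\Phi_e(h^*)\le0\quad\text{if }S_i\cap N_E(v)=\emptyset\text{ for some }i\in I(u).\tag{7}$$
Indeed, if this $i$ is small, then $\chi_{uv}$ vanishes almost surely. If it is large, one of the subtracted expectations is $1$ and the others are nonnegative.

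### B.3 THE GAP

The potential is
$$\Phi(h)=\sum_{e\text{ good}}\Phi_e(h)-\Lambda(h),\qquad\Lambda(h)=\sum_i\sum_{v\in P_i\cap U}h_i(N_F(v)).$$
Note that $\Lambda(g)=b(U)$, while $\Lambda(h^*)$ is at least the number of edges of $F[U]$ that are not good.

*Proof of Lemma 4.* By the hypothesis on $g$ and (X2) for $w_1$,
$$\|g\|^2\le\langle g,h^*\rangle\le\frac Kq\,w_1(X)\le2\delta m+\frac{2K\kappa}q\le3\varepsilon\delta q.$$
Hence $\sum_ia_i\le19\varepsilon\delta q$. By (2), $w_2(Z)=O(\varepsilon q^2)$, so (X2) gives $w_2(X)=O(\varepsilon\delta q^2)$. It follows that $O(\varepsilon\delta q^2)$ vertices of $X$ have $b>\delta q$, and that
$$b(U)\le\delta q\,w_2(X)=O(\varepsilon\delta^2q^3).$$
Also $\sum_u\sum_{i\in I(u)}a_i/t_i=q\sum_ia_i=O(\varepsilon\delta q^2)$. By Markov's inequality and the bound on $|X\setminus X'|$, we get $|X\setminus U|=O(\varepsilon\delta q^2)$. By (X1), $|F[U]|\ge(1/4-O(\varepsilon))\delta^2q^3$.

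Now (6), (7) and (N4) give
$$\Phi(g)-\Phi(h^*)\ge\tfrac12|F[U]|-b(U)-O(Lq^{3-\gamma})\,q^{\gamma/5}\ge\frac{\delta^2q^3}{10}\ge q^{3-\gamma},$$
provided $\varepsilon$ is a small enough constant. ∎

## C THE ROUNDED GRADIENT

Fix a model $g$ and put $h^\tau=(1-\tau)g+\tau h^*$. For $z\in Z_i$ define
$$\Gamma_i(z)=\int_0^1\frac{\partial\Phi}{\partial h_i(z)}(h^\tau)\,d\tau.$$
Then $\Gamma\cdot(g-h^*)=\Phi(g)-\Phi(h^*)$. We record two facts about the derivatives.

**(D1)** The derivative $\partial\Phi_e/\partial h_i(z)$ has absolute value at most $2q^{2\gamma}$ wherever $\mathbb E_h$ is defined. It vanishes unless $e=uv$ with $u\in S_i$ and $z\in N_E(v)\cap W_i$. In that case $u\ne z$, and $v$ is the unique common neighbor of $u$ and $z$. So for fixed $(i,z)$, at most one edge contributes for each $u\in S_i$.

**(D2)** This derivative is multilinear and involves no variable $h_j(z)$ at the vertex $z$. To see this, fix the maps $\pi$ in $\chi_{uv}$ and $\chi_{vu}$ and expand the bracket in $\varphi_e$. Each resulting product reads at most one bit at each vertex.

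**Lemma 7.** *There are integer-valued functions $\mu_i$ on $Z_i$, of magnitude $q^{O(1)}$, constant on $Z_i\cap W$ and on $Z_i\setminus W$, such that $\|\Gamma-\mu\|_2^2\le q^{4+11\gamma}$.*

*Proof.* Fix an oriented good edge $e=uv$ and $i\in I(u)$. In the definition of $\varphi_e$, append a dummy vertex $z_0$ to $N_E(v)\cap W_i$, keeping the numbers $p_{uv},p_{vu}$ and the functions $\psi$ unchanged. The extended function is still bounded by $q^{2\gamma}$. Let $\omega_{uv,i}(h)$ be the derivative of its expectation with respect to $h_i(z_0)$. As in (D2), it involves no variable at $z_0$.

The test treats the vertices of $N_E(v)\cap W_i$ symmetrically, and a vertex whose bits are all zero has no effect. Hence for $z$ in this set, $\partial\Phi_e/\partial h_i(z)$ equals $\omega_{uv,i}$ evaluated after setting the variables at $z$ to zero. This changes a bit read by the test with probability at most $\sum_{j\in I(u)}h_j(z)$. Therefore
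$$\Big|\frac{\partial\Phi_e}{\partial h_i(z)}(h)-\omega_{uv,i}(h)\Big|\le4q^{2\gamma}\sum_{j\in I(u)}h_j(z).\tag{8}$$

Let $\omega_i(v)$ be the sum of $\int_0^1\omega_{uv,i}(h^\tau)\,d\tau$ over all $u\in S_i$ with $uv$ good. Define $\sigma_i$ by
$$\Gamma_i(z)=\mathbf 1_{W_i}(z)\,\omega_i(N_E(z))-|N_F(z)\cap P_i\cap U|+\sigma_i(z).\tag{9}$$

For fixed $u$, the sets $N_E(v)$ with $v\in N_F(u)$ are disjoint. Summing (8) and using $h_j^\tau(Z)=s_j$ gives
$$\sum_{i,z}|\sigma_i(z)|\le4q^{2\gamma}\sum_u|I(u)|\sum_{j\in I(u)}s_j\le q^{3+6\gamma}.$$
By (D1), $|\sigma_i(z)|\le4q^{2\gamma}s_i\le q^{1+4\gamma}$. Thus $\|\sigma\|_2^2\le q^{4+10\gamma}$.

Next, $|\omega_i(v)|\le2q^{2\gamma}|S_i\cap N_H(v)|$ and $\sum_v|S_i\cap N_H(v)|^2=s_i^2+qs_i$. So $\|\omega_i\|_2^2\le8q^{2+6\gamma}$. By Lemma 2(a), the function $z\mapsto\omega_i(N_E(z))$ is within squared distance $O(q^{3+6\gamma})$ of a constant. Likewise, the middle term of (9) is within squared distance $O(q^3)$ of a constant. Substitute these constants, rounded to integers, into the first two terms of (9) to define $\mu_i$. Summing over $m\le q$ colors proves the lemma. ∎

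*Proof of Lemma 5.* Put $R=\Gamma-\mu$. For an integer shift $\ell\in[\eta/3,2\eta/3]$, define
$$Q_i(z)=\Big\lfloor\frac{R_i(z)+\ell}{\eta}\Big\rfloor.$$
Call $(i,z)$ *ambiguous* if $R_i(z)+\ell$ is within $q^{0.85}$ of a multiple of $\eta$.

If $|R_i(z)|<\eta/4$, then $Q_i(z)=0$ and the pair is not ambiguous. By Lemma 7, there are at most $16q^{2+17\gamma}$ other pairs. Each is ambiguous for an $O(q^{0.85}/\eta)$ fraction of the shifts. We can therefore fix $\ell$ so that
$$\text{the number of ambiguous pairs is }O(q^{1.85+20\gamma})=O(q^{1.87}).\tag{10}$$
This defines $Q^g=Q$.

Entrywise, $|\eta Q-R|\le\eta$ and $|\eta Q|\le5|R|$. The second inequality gives the norm bound. Since $g_i$ and $h^*_i$ have equal masses on $W$ and on its complement, $\mu\cdot(g-h^*)=0$. Hence
$$\eta Q\cdot(g-h^*)\ge\Gamma\cdot(g-h^*)-2\eta\sum_is_i\ge\Phi(g)-\Phi(h^*)-O(q^{3-2\gamma}).\qquad∎$$

## D SHORT DESCRIPTIONS

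We use the inequality of Finner (1992). If $f_1,\dots,f_T$ are nonnegative functions of independent variables, and each variable is read by at most $\Delta$ of them, then $\mathbb E\prod_tf_t\le\prod_t(\mathbb Ef_t^\Delta)^{1/\Delta}$. Apply it to exponentials and use Hoeffding's lemma. For a sum $\Sigma$ of $T$ terms bounded by $B$ in absolute value, with each variable read by at most $\Delta$ terms, this gives
$$\Pr[|\Sigma-\mathbb E\Sigma|>a]\le2\exp\Big(-\frac{a^2}{2\Delta TB^2}\Big);\tag{11}$$
see also Gavinsky et al. (2015).

*Proof of Lemma 6.* The models $g^j$, their gradients, and the choices of $\mu$ and $\ell$ have all been fixed without any sampling. We now draw one sample that estimates all these gradients at once.

**The sample.** For $z\in S_i$, let $\zeta_i(z)$ be a Bernoulli variable of mean $\theta_i$, and put $\zeta_i(z)=0$ otherwise. Also *disclose* each $u\in X'$, together with its list $I(u)$, with probability $q^{-2\gamma}$. All these choices are independent.

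**The estimator.** Fix $g=g^j$ and put $\hat h_i^\tau=(1-\tau)g_i+\tau\zeta_i/\theta_i$. Then $0\le\theta_i\hat h_i^\tau\le1$ and $\mathbb E\hat h^\tau=h^\tau$. Define
$$\hat\Gamma_i(z)=q^{4\gamma}\sum_{\substack{e\text{ good}\\\text{both ends disclosed}}}\int_0^1\frac{\partial\Phi_e}{\partial h_i(z)}(\hat h^\tau)\,d\tau\;-\;q^{2\gamma}\big|\{v\in N_F(z)\cap P_i\cap U:\ v\text{ disclosed}\}\big|.$$
By multilinearity and independence, $\mathbb E\hat\Gamma_i(z)=\Gamma_i(z)$.

The estimator is determined by the header, $g$ and the sample. Indeed, these data determine which disclosed vertices lie in $U$, which edges between them are good, and the tests of those edges.

**Concentration.** Fix $(i,z)$. By (D1), $\hat\Gamma_i(z)$ is a sum of at most $s_i+q+1\le2q^{1+\gamma}$ terms, each bounded by $2q^{6\gamma}$. Group all random choices made at a vertex $x\in X'$ into one variable. The term indexed by $u\in S_i$, with edge $uv$, reads only variables at $u$, $v$, $N_E(u)$ and $N_E(v)$. There are three cases for $x$.

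- If $x=z$, no term reads it, by (D2).
- If $x\ne z$ is on the side of $z$, a term reads it only when $v$ is the common neighbor of $x$ and $z$. Since $v\in X'$, (N2) allows at most $q^{0.6}$ such terms.
- If $x$ is on the other side, an edge term reads it only when $u\in S_i\cap N_H(x)$. Again there are at most $q^{0.6}$ such terms. At most one further term comes from $\Lambda$.

So (11) applies with $\Delta\le2q^{0.6}$ and $\Delta TB^2\le16q^{1.613}$. The error exceeds $q^{0.85}$ with probability at most $2\exp(-q^{0.08})$. By a union bound, with probability $1-o(1)$,
$$|\hat\Gamma_i(z)-\Gamma_i(z)|\le q^{0.85}\quad\text{for all }i,\ z\text{ and all rounds }j\le\lceil q^{16\gamma}\rceil.\tag{12}$$

The expected number of ones in $\zeta$ is $\sum_i\theta_is_i\le\theta q^2$. By Markov's inequality, we may fix a sample satisfying (12) that has $O(\theta q^2)$ ones and $O(q^{2-2\gamma})$ disclosed vertices.

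**The string.** To describe $g^j$, write down the following.

1. The header and $j$, using $O(qL)$ bits.
2. The positions of the ones in $\zeta$, using $O(q^2/L^6)$ bits.
3. The disclosed vertices and their lists, using $O(KLq^{2-\gamma})$ bits by (N1).
4. For each earlier round: $\mu$, the shift $\ell$, the ambiguous pairs with their values of $Q$, and the integer $Q\cdot h^*$. By (10), all rounds together use $O(Lq^{1.87+16\gamma})$ bits.

The total length is $o(\kappa)$.

**Decoding.** The header determines $\mathcal P_0$, and hence $g^0$. Suppose the decoder has recovered $\mathcal P_t$ and $g^t$ for some $t<j$. It forms $\hat\Gamma$ for $g^t$. For every pair that is not listed as ambiguous, (12) gives
$$Q_i(z)=\Big\lfloor\frac{\hat\Gamma_i(z)-\mu_i(z)+\ell}{\eta}\Big\rfloor.$$
The remaining values are in the string. The decoder therefore knows $Q^{g^t}$ exactly, as well as $Q^{g^t}\cdot h^*$. These determine $\mathcal P_{t+1}$ and $g^{t+1}$.

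This procedure uses only the string and $q,E,F$. It need not be efficient, and we leave it undefined on strings for which some step is not meaningful. ∎
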